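\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{paralist}

\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\fotwo}{\mathrm{FO}^2}
\newcommand{\ctwo}{\mathrm{C}^2}
\newcommand{\vfull}{V_{\mathit{full}}}
\newcommand{\expspace}{\kw{EXPSPACE}}
\newcommand{\twoexp}{\kw{2EXPTIME}}
\newcommand{\fork}{\kw{Fork}}
\newcommand{\out}{\kw{Out}}
\newcommand{\val}{\kw{Val}}
\newcommand{\col}{\kw{col}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\dir}{{\diamond}}
\newcommand{\rid}{{\bar\diamond}}
\newcommand{\rt}{{\triangleright}}
\newcommand{\lf}{{\triangleleft}}
\newcommand{\expo}{2^{\mathit{poly}(|\varphi|)}}
\newcommand{\myparagraph}[1]{\smallskip\noindent{\bf #1.}}

\title{Controlling the Path Index: Two-variable Logic with Regular Route Predicates on Finite and Infinite Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
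\maketitle

\begin{abstract}
Satisfiability of two-variable logic $\fotwo$ over finite ordered trees is $\expspace$-complete, and is known to remain so when either counting quantifiers or uninterpreted binary relations are added. We extend this bound to trees whose branches and sibling sequences may have length $\omega$, to schemas given by parity automata, and to a logic with both additions, provided that the uninterpreted relations are not counted. We then ask which further navigational predicates preserve the bound. We consider all predicates that test the route between two nodes against a regular language, with letters defined by formulas. Fix a finite set of these that includes the usual axes and a test on the two nodes just below a lowest common ancestor. We show that satisfiability is $\expspace$-complete if the languages meet an explicit decidable condition, and $\twoexp$-complete otherwise. Document order, nearest marked ancestor and all regular predicates on siblings meet the condition. The uncle and cousin relations and vertical betweenness do not.
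\end{abstract}

\section{Introduction}

The cost of reasoning about trees depends on how a specification can compare two nodes. In two-variable logic $\fotwo$ with the child, descendant and sibling relations, a translation into modal logic decides satisfiability in doubly exponential time. Benaim, Benedikt, Lenhardt and Worrell \cite{BBLW13}, and also Charatonik, Kiero\'nski and Mazowiecki \cite{CKM13}, showed that over finite trees the problem is $\expspace$-complete; see also \cite{BBC16}. The reason is that a satisfiable sentence has a model of exponential depth.

This leaves two questions. One, raised in \cite{BBLW13}, is what happens on infinite trees, where there is no depth bound. The other is whether the four standard relations are special. Many further relations are determined by the \emph{route} from one node to another, that is, by the labels met on going up, across a row of siblings, and down again. Which of them can be added at no cost?

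We answer both questions. Our setting allows:
\begin{compactitem}
\item trees with infinite branches, and nodes with an $\omega$-sequence of children;
\item unranked schemas with a parity condition;
\item counting quantifiers with binary thresholds together with uninterpreted binary relations, as long as the latter are not counted;
\item any fixed finite set of predicates saying that a route is in a regular language.
\end{compactitem}
We identify a decidable property of route languages, called \emph{tameness}. With tame predicates, satisfiability is in $\expspace$. The standard relations are tame, so in particular $\fotwo$ is $\expspace$-complete when infinite trees are allowed. Conversely, a single non-tame predicate makes the problem $\twoexp$-complete, already for $\fotwo$ on finite trees. This lower bound uses the standard relations and one more tame predicate, $\fork$, which is not needed for purely vertical languages.

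We do not shrink models. We attach to each node an \emph{interface}, which records how its descendants interact with the other nodes. There are doubly exponentially many interfaces, but tameness implies that only exponentially many occur on one branch. A satisfiability game can therefore be stopped after exponentially many rounds, even when it describes an infinite tree.

\myparagraph{Related work}
The closest results are those of Bednarczyk, Charatonik and Kiero\'nski \cite{BCK17}. They prove $\expspace$ bounds on finite trees for counting and, separately, for uninterpreted binary relations. Theorem~\ref{thm:up} contains both. They also show that the unrestricted combination is as hard as emptiness of vector addition tree automata, which explains our restriction on counting. Modulo counting quantifiers give $\twoexp$-completeness \cite{BC17}.

Toru\'nczyk and Zeume \cite{TZ22} prove decidability of $\fotwo$ with MSO-definable atoms over countable tree orders. They also eliminate uninterpreted relations, at a cost reported in \cite{BKS26} to be doubly exponential. On words, betweenness predicates are studied by Krebs et al.\ \cite{KLPS20}. On data words, Guha, Manuel and Rishal \cite{GMR26} characterise the monoids whose guarded regular predicates preserve decidability.

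We borrow several techniques. Counting the classes that occur on one path (the \emph{path index}), and bounding them by monotonicity, comes from \cite{BBLW13}. We also use chromatic colourings \cite{PH05}, the focus of Lange and Stirling \cite{LS01}, breakpoints \cite{MH84}, and games stopped at the first cycle \cite{EM79}.

\smallskip\noindent{\bf Organization:}
Section~\ref{sec:prelim} defines the logics and states the classification. Section~\ref{sec:tame} treats tame predicates and Section~\ref{sec:wild} the others. Section~\ref{sec:conc} concludes. Three auxiliary lemmas are proved in the appendix.

\section{Logics and Models}\label{sec:prelim}

A \emph{tree} is a nonempty prefix-closed subset of $\mathbb N^*$ that is closed under left siblings, with nodes labelled by sets of unary predicates. Ancestors and descendants are always proper.

\myparagraph{Routes}
Suppose that every node has a letter from a finite alphabet $A$. If $x$ is an ancestor of $y$, the \emph{route} from $x$ to $y$ is the word $\dn v$, where $v\in A^+$ lists the letters on the path from $x$ (excluded) to $y$ (included). Such routes are \emph{vertical}.

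If $x$ and $y$ are incomparable, let $x'$ and $y'$ be the children of their lowest common ancestor whose subtrees contain $x$ and $y$. The route is then the \emph{lateral} word $u\dir h\dir v$, where:
\begin{compactitem}
\item $u,v\in A^+$ list the letters from $x'$ down to $x$ and from $y'$ down to $y$, inclusive;
\item $h\in A^*$ lists the siblings strictly between $x'$ and $y'$, read from $x'$ towards $y'$;
\item $\dir$ is $\rt$ if $x'$ is to the left of $y'$, and $\lf$ otherwise.
\end{compactitem}
Other pairs have no route. The part $\dn$ or $u\dir h\dir$ preceding $v$ is the \emph{origin}. The \emph{mirror} of a lateral route is the route back from $y$ to $x$, namely $v\rid h^{\mathrm{rev}}\rid u$, where $\rid$ is the opposite direction.

A \emph{route language} $L$ is a regular set of routes. We write $L^\circ$ for the set of mirrors of its lateral routes. This is regular too, since the lateral part of $L$ is a finite union of sets $U\dir H\dir V$ with $U,H,V$ regular.

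\myparagraph{Logics}
Let $\cL$ be a finite set of route languages. The logic $\fotwo[\cL]$ has variables $x,y$, equality, unary predicates, and \emph{route atoms} $L[\psi_1,\dots,\psi_{k-1}](x,y)$. Here $L\in\cL$ has alphabet $\{a_1,\dots,a_k\}$, and the parameters $\psi_i$ are formulas with at most one free variable. A node gets the letter $a_i$ for the least $i$ such that it satisfies $\psi_i$, and $a_k$ if there is none. The atom says that the route from its first argument to its second exists and lies in $L$.

The logic $\ctwo[\cL]$ adds uninterpreted binary predicates and quantifiers $\exists^{\ge k}$, with $k$ in binary, subject to one \emph{restriction}. In a subformula $\exists^{\ge k}y\,\psi$ or $\exists^{\ge k}x\,\psi$ with $k\ge2$, an uninterpreted atom with two distinct variables may occur in $\psi$ only under a further quantifier.

The standard vocabulary $\vfull$ consists of $\kw{ParentOf}$, $\kw{AncOf}$, $\kw{LeftSibOf}$ and $\kw{LeftOf}$. These are the one-letter route languages $\dn a$, $\dn a^+$, $a\rt\rt a$ and $a\rt a^*\rt a$. We also use the route atom $\fork[\psi,\psi'](x,y)$, over four letters. It says that $x,y$ are incomparable, $x'$ is to the left of $y'$, and $\psi(x')$ and $\psi'(y')$ hold. With it one can define document order and test the label of a lowest common ancestor.

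\myparagraph{Schemas}
A \emph{schema} $S$ has finitely many states, some of them initial, priorities $\Omega(s)\le|S|$, and transitions $(s,g,\mathcal A)$. The guard $g$ is a Boolean combination of unary predicates. The nondeterministic automaton $\mathcal A$ reads sequences of states, with final states for finite sequences and a B\"uchi condition for infinite ones.

A run assigns states to nodes, with an initial state at the root. At every node, some transition must match its state and label and accept the states of its children. A tree is accepted if it has a run in which, on every infinite branch, the largest priority seen infinitely often is even. All trees, finite trees and $k$-ranked trees are examples of classes given by schemas.

The \emph{satisfiability problem} asks, given $\varphi$ and $S$, whether some tree accepted by $S$ satisfies $\varphi$ under some interpretation of the uninterpreted predicates. The set $\cL$ is fixed, and we assume that the predicates of $S$ occur in $\varphi$.

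\myparagraph{Tameness}
Let $\equiv$ be the syntactic congruence of $L$ on words over $A\cup\{\dn,\rt,\lf\}$. An \emph{idempotent} is a word $e\in A^+$ with $ee\equiv e$. Every word of $A^+$ has an idempotent power. An origin $u\dir h\dir$ is \emph{repeatable} if $|u|\ge2$, or if $u$ is a single letter and $h$ has an idempotent prefix ending in that letter. Up to $\equiv$, such an origin can be shared by arbitrarily many siblings.

\begin{definition}
A route language $L$ is \emph{stable} if the following hold for all $z\in A^+$.
\begin{compactitem}
\item[(S1)] $\sigma ez\in L\iff\sigma fz\in L$, for every origin $\sigma$ and all idempotents $e,f$ with $ef\equiv fe\equiv f$.
\item[(S2)] $\sigma az\in L\iff\sigma eaz\in L$, for every repeatable origin $\sigma$, every letter $a$ and every idempotent $e$ beginning with $a$.
\end{compactitem}
It is \emph{tame} if $L$ and $L^\circ$ are both stable, each with respect to its own congruence.
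\end{definition}

Tameness is decidable. The words quantified over, including the idempotent prefix and the remainder of $h$, matter only through their syntactic classes, their first and last letters, and whether their length is $0$, $1$ or larger.

\begin{example}
Suppose that membership in $L$ depends on the parts $u$ and $v$ only through their first letters and whether they have length one. Then $L$ is tame, whatever the regular dependence on $h$; for (S1), use $\sigma fz\equiv\sigma efz$. This covers $\vfull$, $\fork$, and every regular predicate on siblings.

The vertical languages $\dn A^k$ and $\dn ba^*$ are tame, since they contain no word $\dn ez$ with $e$ idempotent. If $b$ means ``the parent is marked'', the second says that $x$ is the nearest marked ancestor of $y$. Counting a letter modulo $k$ along a vertical route is tame, since idempotents have count $0$.

The betweenness language $\dn a^+$ over $\{a,b\}$ violates (S1), with $e=z=a$ and $f=b$. The uncle and cousin languages $a\dir a^*\dir aa$ and $aa\dir a^*\dir aa$ violate (S2), with $h=e=a^3$ and $z=a$.
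\end{example}

\begin{theorem}\label{thm:main}
Let $\cL$ be a fixed finite set of route languages containing $\vfull$ and $\fork$. Satisfiability for $\ctwo[\cL]$ is $\expspace$-complete if all members of $\cL$ are tame, and $\twoexp$-complete otherwise. The lower bounds hold for $\fotwo[\cL]$ without a schema, both over finite trees and over all trees.
\end{theorem}

\section{Satisfiability for tame predicates}\label{sec:tame}

\begin{theorem}\label{thm:up}
For every fixed finite set $\cL$ of tame route languages, satisfiability of a $\ctwo[\cL]$ sentence $\varphi$ with respect to a schema $S$ is decidable in space $\mathit{poly}(|S|)\cdot\expo$.
\end{theorem}

The key is the path index bound of Lemma~\ref{lem:index}. Throughout, ``exponential'' means $\expo$.

\myparagraph{Colours and counters}
Given a list of route atoms, the \emph{link} $\theta(x,y)$ records the truth values of $x=y$ and of $\alpha(x,y)$ and $\alpha(y,x)$ for every listed atom $\alpha$. Let $\Theta$ be the set of all such bit vectors. Note that $\theta(x,y)$ determines $\theta(y,x)$. The next lemma, proved in the appendix, removes nested quantifiers and uninterpreted binary relations. It does not assume tameness.

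\begin{lemma}\label{lem:form}
From $\varphi$ one can compute in exponential time:
\begin{compactitem}
\item polynomially many route atoms, whose parameters are unary predicates;
\item an exponential set $C$ of \emph{colours}, each fixing all unary predicates;
\item a polynomially bounded number $m$, an exponential number $K\ge1$, and sets $\Gamma_i(c)\subseteq C\times\Theta$ and $J_i(c)\subseteq\{0,\dots,K\}$ for $c\in C$ and $i\le m$.
\end{compactitem}
A tree can be expanded to a model of $\varphi$ if and only if it has a colouring $\col$ that agrees with its labels and is \emph{valid}, meaning that for all $x$ and $i$,
\[
\min\bigl(K,\ |\{y:(\col(y),\theta(x,y))\in\Gamma_i(\col(x))\}|\bigr)\in J_i(\col(x)).
\]
\end{lemma}

We say that \emph{counter $i$ of $x$ counts} the nodes $y$ in this set. A \emph{bag} is a multiset with multiplicities truncated at $K$. Sums of bags and of counts, finite or infinite, are truncated in the same way.

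\myparagraph{Settled nodes}
Consider one route language $L$ over $A$. Put $\rho\sim\rho'$ if $\rho z\in L\iff\rho'z\in L$ for all $z\in A^+$. The set $Q$ of classes $[\rho]$ is finite, and $A^*$ acts on it from the right.

If $x$ is not a descendant of $n$, its \emph{state at $n$}, written $q(x,n)$, is the class of the route from $x$ to $n$, or $[\dn]$ when $x=n$. Passing to a child of $n$ with letter $a$ multiplies the state by $a$. In general this merges different states. We show that for stable $L$, all but boundedly many nodes have states that can never be merged with each other.

Fix $\pi\in A^*$ minimising $|Q\pi|$. If the path from the root to $n$, inclusive, spells $w$, put $I(n)=Q\pi w$. Call $x$ \emph{settled at $n$} if $q(x,n)\in I(n)$. It is then also settled at all descendants of $n$.

\begin{lemma}\label{lem:settle}
For stable $L$ there is a constant $B$ such that, at every node $n$ of every tree with letters from $A$:
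\begin{compactitem}
\item[(a)] the letter of a child $n'$ of $n$ maps $I(n)$ bijectively onto $I(n')$;
\item[(b)] if $n$ has letter $a$ and $\sigma$ is any repeatable origin, then $[\sigma a]\in I(n)$;
\item[(c)] at most $B$ non-descendants of $n$ are unsettled at $n$.
\end{compactitem}
\end{lemma}

\begin{proof}
(a) The map is onto, and both sets have size $|Q\pi|$ by minimality.

(b) Let the path to $n$ spell $w'a$, and let $e$ be an idempotent power of $a\pi w'$. By (S2) we have $\sigma a\sim\sigma ea$, and the latter word ends in $\pi w'a$.

(c) Let $n_0,\dots,n_t=n$ be the path from the root, with letters $a_0,\dots,a_t$. The route to $n$ from a non-descendant $x\ne n$ is $\sigma a_s\cdots a_t$, for an origin $\sigma$ and some $s\ge1$, which we call the \emph{level} of $x$. If $\sigma$ is repeatable, then $x$ is settled by (b), applied at $n_s$.

The node $x$ is also settled if $e=a_s\cdots a_{s'}$ is idempotent for some $s'\le t$. Indeed, let $f$ be an idempotent power of $e\pi a_0\cdots a_{s-1}e$. Then $ef\equiv fe\equiv f$, so (S1) gives $\sigma e\sim\sigma f$. As $f$ ends in $\pi a_0\cdots a_{s'}$, the node $x$ is settled at $n_{s'}$.

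By Ramsey's theorem there is $R$ such that, among any $R$ cut points of a word, two enclose an idempotent: take three points whose three factors are congruent. Hence the unsettled nodes occupy fewer than $R$ levels.

Fix a level $s$. Apart from $n_{s-1}$, a node of this level with a non-repeatable origin is a sibling of $n_s$. Take any $R$ siblings on one side of $n_s$ with a common letter $b$. Read towards $n_s$ and cut just after each of them. Two cuts enclose an idempotent ending in $b$, so one of these siblings has a repeatable origin. Thus $B=1+R(1+2|A|R)$ suffices.\qed
\end{proof}

\myparagraph{Interfaces and the path index}
Each atom from Lemma~\ref{lem:form}, with language $L$, gives two partner \emph{components}, with languages $L$ and $L^\circ$. Both read a colour as the letter that the atom assigns to it. Number the components $1,\dots,p$. From now on $Q$, $I(n)$, $q(x,n)$ and $[\rho]$ denote products or tuples over all components. At most $pB$ nodes $x$ have $q(x,n)\notin I(n)$, where $B$ is the largest constant from Lemma~\ref{lem:settle}.

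The components that accept the route from $x$ to $y$ determine $\theta(x,y)$. So $q\in Q$ and $v\in C^+$ determine a link $\theta(q,v)$, by asking which components accept $v$ from $q$. If $y$ is a descendant of $n$ and $x$ is not, then
\[
\theta(x,y)=\theta(q(x,n),v(n,y)),
\]
where $v(n,y)$ lists the colours from $n$ (excluded) to $y$. The \emph{view} of $v$ at $n$ is the function $\tau\colon q\mapsto\theta(q,v)$ on $I(n)$. Each bit of $\tau(q)$ depends on just one component of $q$, so there are $2^{O(p)}$ views.

Let $\out(n)$ be the bag of pairs $(\col(x),q(x,n))$, over all non-descendants $x$ of $n$. There are two kinds of \emph{entries} $\xi$ at $n$, each naming a set $D(n,\xi)$ of descendants.
\begin{compactitem}
\item A pair $(c,\tau)$ of a colour and a view names the descendants $y$ of colour $c$ for which $v(n,y)$ has view $\tau$.
\item A triple $(c,q,i)$, with $(c,q)$ occurring in $\out(n)$ and $i\le m$, names the descendants $y$ with $(\col(y),\theta(q,v(n,y)))\in\Gamma_i(c)$.
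\end{compactitem}
The table $\val(n)$ gives each entry the \emph{value} $\min(K,|D(n,\xi)|)$. The \emph{interface} of $n$ is $(\col(n),I(n),\out(n),\val(n))$. It has a description of exponential length.

\begin{lemma}\label{lem:index}
If $\cL$ is tame, the number of distinct interfaces on any branch of any coloured tree is at most exponential.
\end{lemma}

\begin{proof}
Let the branch be $n_0,n_1,\dots$, and let $g_t\colon I(n_0)\to I(n_t)$ be the bijection given by Lemma~\ref{lem:settle}(a). It is a tuple of $p$ maps between sets of constant size, so it takes $2^{O(p)}$ values.

Define $O_t(c,q)=\out(n_t)(c,g_t(q))$ for $q\in I(n_0)$. Let $V_t$ be the bag of pairs $(\col(y),\tau\circ g_t)$, where $y$ ranges over the descendants of $n_t$ and $\tau$ is the view of $v(n_t,y)$. A node that contributes to $O_t$ contributes the same item to $O_{t+1}$. A node that contributes to $V_{t+1}$ contributes the same item to $V_t$. So $O_t$ is non-decreasing and $V_t$ is non-increasing. Both have exponentially many coordinates, each in $\{0,\dots,K\}$. Hence $(\col(n_t),g_t,O_t,V_t)$ takes exponentially many values.

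This tuple determines $I(n_t)$, the restriction of $\out(n_t)$ to $C\times I(n_t)$, and the values of the entries $(c,\tau)$. It also determines the value of $(c,q,i)$ when $q\in I(n_t)$: this is the sum of the values of all $(c',\tau)$ with $(c',\tau(q))\in\Gamma_i(c)$.

The rest of the interface is a list of at most $pB$ pairs $(c,q)$, each with $m$ values. There are at most $(1+|C||Q|(K+1)^m)^{pB}$ such lists, which is exponential.\qed
\end{proof}

\myparagraph{Local rules}
We now check guessed interfaces, that is, arbitrary tuples of the above format. Let $n'$ be a child of $n$ with colour $c'$. It \emph{hits} an entry $\xi$ at $n$ if $n'\in D(n,\xi)$, which depends only on $\xi$ and $c'$. The \emph{successors} of $(c,\tau)$ at $n'$ are the entries $(c,\tau')$ with $\tau(q)=\tau'(qc')$ for all $q\in I(n)$. The only successor of $(c,q,i)$ is $(c,qc',i)$. Thus $D(n,\xi)$ is the disjoint union of the set of children that hit $\xi$ and the sets named by its successors.

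Consider a parent $(c_0,I,\out,\val)$ and a finite or infinite \emph{row} of children $(c_k,I_k,\out_k,\val_k)$, $k\ge1$. For $l\ne k$, let $\eta_{lk}=\dir h\dir$ be the middle part of the route from child $l$ to child $k$. For each view $\tau$, fix a word $v_\tau\in C^+$ with that view. Only its syntactic classes will matter, and these can be found by searching the product of the syntactic monoids, which has exponential size. The rules are as follows.
\begin{compactitem}
\item[(R1)] $I_k=Ic_k$.
\item[(R2)] The value of each entry of the parent is the sum of its number of hits and the values of its successors.
\item[(R3)] $\out_k$ is the sum of the image of $\out$ under $(c,q)\mapsto(c,qc_k)$, the item $(c_k,[\dn])$, and the following for each $l\ne k$: the item $(c_l,[c_l\eta_{lk}c_k])$, and $\val_l(c,\tau)$ copies of $(c,[c_lv_\tau\eta_{lk}c_k])$ for each entry $(c,\tau)$.
\item[(R4)] For all $k$ and $i$, the total of counter $i$ of child $k$ lies in $J_i(c_k)$. This total is the sum of:
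\begin{compactitem}
\item the number of children counted, including child $k$ itself, as determined by the colours in the row;
\item $\out(c,q)$, for each $(c,q)$ such that $c$ and the reverse of the link $\theta(q,c_k)$ form a pair in $\Gamma_i(c_k)$;
\item $\val_k(c_k,[\dn],i)$, and $\val_l(c_k,[c_k\eta_{kl}c_l],i)$ for each $l\ne k$.
\end{compactitem}
\end{compactitem}
The entries used in (R2) and (R4) exist by (R3). The \emph{root rule}, for a root of colour $c$, requires that $I=Q\pi c$ componentwise and that $\out$ is the single item $(c,[\dn])$. It also requires that $\val(c,[\dn],i)$, plus one if the root counts itself, lies in $J_i(c)$.

On an infinite tree, a positive value could be passed down for ever without being realised. Call an assignment of interfaces to nodes \emph{grounded} if every entry with a positive value names a nonempty set. The following fact, proved in the appendix, shows that nothing else can go wrong with the values.

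\begin{lemma}\label{lem:sum}
Consider variables $\xi$, each with a set of successors and with sets $H(\xi)\subseteq D(\xi)$. Assume that $D(\xi)$ is the disjoint union of $H(\xi)$ and the sets $D(\xi')$ of its successors, and that the sets $D$ along any infinite chain of successors have empty intersection. Let $\nu$ take values in $\{0,\dots,K\}$ and satisfy $\nu(\xi)=\min(K,|H(\xi)|+\sum_{\xi'}\nu(\xi'))$. If $\nu(\xi)>0$ always implies $D(\xi)\ne\emptyset$, then $\nu(\xi)=\min(K,|D(\xi)|)$ for all $\xi$.
\end{lemma}

\begin{lemma}\label{lem:rules}
The true interfaces of a valid colouring satisfy the rules. Conversely, the colouring given by a grounded assignment satisfying the rules is valid.
\end{lemma}

\begin{proof}
We first justify the use of $v_\tau$ in (R3). We claim that $[c_lv\eta_{lk}c_k]$ depends on $v$ only through its view at child $l$. Fix a component and a nonempty word $z$ over its alphabet. The component accepts $c_lv\eta_{lk}c_kz$ exactly when its partner accepts the mirror $\sigma c_lv$, where $\sigma=c_kz\eta_{kl}$. This origin is repeatable because $|c_kz|\ge2$. By Lemma~\ref{lem:settle}(b), the partner's state $[\sigma c_l]$ lies in its factor of $I_l$. So acceptance is determined by the view of $v$, as claimed.

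Each rule now splits a set of nodes into disjoint parts and counts them. In (R4) the parts are the children, the non-descendants of the parent, and the descendants of each child. So the true interfaces of a valid colouring satisfy the rules.

Conversely, take a grounded assignment satisfying the rules. The sets $I$ are correct by the root rule and (R1). The values of all entries present are correct by (R2) and Lemma~\ref{lem:sum}, since the sets along a chain of successors lie ever deeper in the tree. The bags $\out$ are then correct by (R3) and induction on depth. Finally, (R4) and the root rule express validity.\qed
\end{proof}

Rows may be too long to store, but they can be checked in one pass. The proof of this is also in the appendix.

\begin{lemma}\label{lem:row}
Given the parent, the rows satisfying (R1)--(R4) are accepted by a nondeterministic automaton, with a B\"uchi condition for infinite rows. Its states have exponential length, and its transitions and its initial and accepting states can be recognised in exponential space.
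\end{lemma}

\myparagraph{The satisfiability game}
A \emph{position} is a tuple $(X,s,\xi,r)$. Here $X$ is an interface, $s$ is a state of the schema, the \emph{focus} $\xi$ is $\bot$ or a positive entry of $X$, and $r$ is a priority of the schema. It is \emph{initial} if $X$ satisfies the root rule, $s$ is initial, $\xi=\bot$ and $r=\Omega(s)$. A round has three steps.
\begin{compactenum}
\item If the focus is $\bot$, Adam may replace it by a positive entry of $X$.
\item Eve gives a row of positions $(X_k,s_k,\xi_k,r_k)$. The $X_k$ must satisfy (R1)--(R4), and the $s_k$ must fit a transition of $S$ for $s$ and the colour of $X$. If the focus is $\bot$ or is hit by a child, all $\xi_k$ are $\bot$. Otherwise exactly one $\xi_k$ differs from $\bot$, and it is a successor of the focus. Finally, $r_k=\Omega(s_k)$ if the round began with focus $\bot$, and $r_k=\max(r,\Omega(s_k))$ otherwise.
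\item Adam picks a member of the row as the next position.
\end{compactenum}
A player who cannot move loses. A position has priority $r+2$ if its focus is $\bot$, and priority $1$ otherwise. Eve wins an infinite play if the largest priority seen infinitely often is even. Equivalently, $\bot$ occurs infinitely often and the states satisfy the parity condition of $S$.

\begin{lemma}\label{lem:game}
The sentence $\varphi$ is satisfiable with respect to $S$ if and only if Eve wins from some initial position.
\end{lemma}

\begin{proof}
Given a valid colouring and an accepting run, Eve plays the true interfaces and states. She passes the focus towards a nearest member of the set it names, so it is hit after finitely many rounds. We call this winning strategy a \emph{model strategy}.

Conversely, fix a winning strategy of Eve. Enumerate the pairs $(d,\xi)$ of a depth and a possible entry so that each occurs infinitely often. Adam treats step~1 as follows. At the $k$-th position of the play with focus $\bot$, he looks at the $k$-th pair $(d,\xi)$. If some positive entry of the current position is an iterated successor, along the play, of the entry $\xi$ at depth $d$, he chooses such an entry. Otherwise he leaves $\bot$.

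His choices in step~3 now generate a tree of positions. It satisfies the rules and carries an accepting run of $S$. By Lemmas~\ref{lem:form} and~\ref{lem:rules}, it remains to show that it is grounded.

Suppose that a positive entry $\xi$ at depth $d$ names the empty set. It has no hits, so by (R2) it has a positive successor, which again names the empty set. This gives an infinite branch carrying positive iterated successors of $\xi$. The branch has infinitely many positions with focus $\bot$, so Adam eventually chooses an iterated successor of $\xi$. From there, follow the children to which Eve passes the focus. It is never hit, so she loses this play, a contradiction.\qed
\end{proof}

\myparagraph{Proof of Theorem~\ref{thm:up}}
By Lemma~\ref{lem:index}, there is a bound $N=\mathit{poly}(|S|)\cdot\expo$ on the number of distinct positions in any play that follows a model strategy.

Let $\Pi=P_1\cdots P_t$ be a sequence of distinct positions, with $t\le N$. By downward induction on $t$, call $\Pi$ \emph{good} if, for every choice of Adam in step~1 at $P_t$, Eve has a legal row whose members are all \emph{safe}. A position $P$ is safe if either
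\begin{compactitem}
\item $P=P_i$ for some $i\le t$, and the largest priority among $P_i,\dots,P_t$ is even; or
\item $P$ does not occur in $\Pi$, $t<N$, and $\Pi P$ is good.
\end{compactitem}
We claim that $\varphi$ is satisfiable exactly when some initial position is good.

During a play, keep the positions on a stack, and erase each cycle when it closes. In an infinite play all but finitely many occurrences of positions are erased. So the largest priority seen infinitely often is the largest priority of some erased cycle.

If the initial position is good, Eve can keep all nonempty prefixes of the stack good. Every erased cycle then has an even maximum, so she wins and Lemma~\ref{lem:game} applies.

If it is not good, Adam can keep choosing unsafe positions, so that no nonempty prefix of the stack is good. Then Eve gets stuck, or $N+1$ distinct positions appear, or the play is infinite and every erased cycle has an odd maximum. None of these can happen against a model strategy. This proves the claim.

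We decide goodness recursively. For each choice of Adam, combine the automaton of Lemma~\ref{lem:row} with the automata of $S$ and the conditions on $\xi_k$ and $r_k$. Restrict its input letters to safe positions. It accepts some row exactly when it can reach a final state, or a B\"uchi state on a cycle. Savitch's algorithm tests this in space $\mathit{poly}(|S|)\cdot\expo$, enumerating letters and making recursive calls to test safety. The recursion has depth at most $N$, which gives the stated bound.\qed

\myparagraph{Lower bound}
Satisfiability of $\fotwo[\vfull]$ over finite trees is $\expspace$-hard, and a sentence with a finite model has one of exponential depth and outdegree \cite{BBLW13,BBC16}. Using fresh unary predicates, add binary counters that increase along $\kw{ParentOf}$ and along $\kw{LeftSibOf}$ and may not overflow. With polynomially many bits this preserves finite satisfiability and excludes infinite trees. Hence hardness also holds over all trees.

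\section{Satisfiability without tameness}\label{sec:wild}

Without the path index bound, we can still solve the whole game.

\begin{theorem}\label{thm:2up}
For every fixed finite set $\cL$ of route languages, satisfiability for $\ctwo[\cL]$ is in $\twoexp$.
\end{theorem}

\begin{proof}
Set $I(n)=Q$ at every node, and change (R1) and the root rule accordingly. Outside Lemma~\ref{lem:index}, tameness was used only to show that $[\sigma c_l]$ lies in $I_l$, which is now trivial. So Lemma~\ref{lem:game} holds.

The game has doubly exponentially many positions and at most $|S|+3$ priorities. Eve's winning region is a nested fixpoint of the one-round forcing operator, with one level per priority \cite{EJ91}. This operator is computable in doubly exponential time, by emptiness tests on the row automata. With $M$ positions, naive iteration evaluates it at most $(M+1)^{|S|+3}$ times, which is doubly exponential.\qed
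\end{proof}

The matching lower bound completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:low}
If $L$ is not tame, satisfiability for $\fotwo[\vfull\cup\{\fork,L\}]$ is $\twoexp$-hard, both over finite trees and over all trees. If $L$ contains only vertical routes, $\fork$ is not needed.
\end{theorem}

\begin{proof}
Fix an alternating machine with a $\twoexp$-hard language that uses $T=2^{|w|}$ cells on input $w$ and halts on all branches \cite{CKS81}. We may assume that every non-halting configuration has two successors, indexed by $\beta\in\{0,1\}$. The symbol of the scanned cell includes the control state. The \emph{window} of a cell consists of its symbol and those of its neighbours. Its symbol in the $\beta$-successor is a function $F_\beta$ of its window.

We give two encodings of the full computation tree. In both, a node has one of a fixed set of roles and carries data, including a $|w|$-bit cell address. The following requirements concern only a node and its parent, children or adjacent siblings:
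\begin{compactitem}
\item the shape of the encoding, and the copying and incrementing of data;
\item the consistency of adjacent windows, and the initial configuration;
\item agreement between the control state stored for a configuration and its scanned symbol;
\item the evaluation of an acceptance bit, which must be true at the root.
\end{compactitem}
They are expressed by a sentence of polynomial size using $\kw{ParentOf}$ and $\kw{LeftSibOf}$. What remains is to compare equal addresses in successive configurations. For this we use routes from nodes called \emph{sources} to nodes called \emph{probes}.

If the unstable language is $L^\circ$, the offending origin is lateral, and we access $L^\circ$ on incomparable pairs by swapping the arguments of $L$. So assume that $L$ is unstable. By negating atoms if necessary, we may treat the left side of the violated equivalence as true and the right side as false.

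\myparagraph{Case 1: (S1) fails}
We have $\sigma ez\in L$ and $\sigma fz\notin L$. Replace $e$ and $f$ by powers of a common length $\ell$. A nonempty product $v$ of copies of $e$ and $f$ then satisfies $\sigma vz\in L$ exactly when it uses no copy of $f$.

Each cell is represented by a gadget with a \emph{spine}, a path of $2\ell$ nodes. Below the last spine node hangs a path spelling $z$, which ends in the probe of the cell. The spine of the next cell hangs from the same node. At the end of a non-halting configuration there are two next cells, one for each successor.

If $\sigma=\dn$, the source is spine node $\ell$. If $\sigma=u\dir h\dir$, give spine node $\ell+1$ siblings on the appropriate side that spell $h$. One further sibling starts a path spelling $u$, which ends in the source. All nodes of the gadget carry the address and window of the cell. They also carry the parity of the depth of its configuration in the computation tree, and the index $\beta$ by which that configuration was reached.

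We use two $L$-atoms $\alpha_0,\alpha_1$. For $\alpha_b$, the second half of every spine spells $e$. The first half spells $f$ if the cell begins a configuration of parity $b$, and $e$ otherwise.

Let $x$ be the source of a cell $\gamma$ and $y$ the probe of a cell $\gamma'$. We can express that $\gamma'$ is equal to or below $\gamma$. If $\sigma=\dn$, we use $\kw{AncOf}(x,y)$. Otherwise we use $\fork$ to say that $x'$ starts a $u$-path and $y'$ is a spine node numbered $\ell+1$.

For such a pair the route is $\sigma vz$, where $v$ consists of $e$ followed by the spines of the cells after $\gamma$, up to and including $\gamma'$. Suppose that $\gamma$ has parity $b$. Then $\gamma'$ belongs to a successor configuration exactly when it has the other parity and $\alpha_b(x,y)$ holds. For these pairs, when the addresses agree, we require the symbol of $\gamma'$ to be $F_\beta$ of the window of $\gamma$, where $\beta$ is the index carried by $\gamma'$.

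If $L$ contains only vertical routes, we are in this case with $\sigma=\dn$, and $\fork$ is unused.

\myparagraph{Case 2: (S2) fails}
We have $\sigma az\in L$ and $\sigma e^kaz\notin L$ for all $k\ge1$, where $e=e_0\cdots e_{\ell-1}$ and $e_0=a$. By left--right symmetry, assume $\sigma=u\rt h\rt$.

Each configuration is represented by one \emph{main} node $n$. Its \emph{probe part} ends in $T$ sibling probes, such that the path from $n$ (excluded) to each of them spells $z$. The probes carry the addresses and windows of the configuration. If the configuration is non-halting, the probe part is followed, from left to right below $n$, by a block, a main node $n_0$, another block, and a main node $n_1$.

The \emph{block} of $n_\beta$ is a forest containing $T$ sibling sources, whose routes to $n_\beta$ all have origins congruent to $\sigma$. It exists because $\sigma$ is repeatable:
\begin{compactitem}
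\item If $|u|\ge2$, take a path spelling $u$ with its last node duplicated into $T$ sources, followed by leaves spelling $h$.
\item Otherwise $u$ is a letter and $h=gh'$, with $g$ an idempotent ending in $u$. Take a row of leaves spelling $ug^Th'$. The sources are the first leaf and the last leaves of the first $T-1$ copies of $g$.
\end{compactitem}
The sources carry the $T$ addresses, each with a symbol. A main node, its block and its probe part all carry its index $\beta$ and its depth modulo $\ell$, called the \emph{residue}.

First, we compare each probe of $n$ with the source of the same address in the block of $n_\beta$. We require the symbol of the source to be $F_\beta$ of the window of the probe. These pairs are selected by a $\fork$ atom saying that the left sibling is in a probe part and the right sibling is in a block.

Second, we copy the symbols from the block of a main node to its own probes. We use $L$-atoms $\alpha_0,\dots,\alpha_{\ell-1}$. For $\alpha_j$, a main node of depth $d$ has letter $e_{(d-j)\bmod\ell}$, and the other nodes have the letters given above.

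Let $x$ be a source in the block of $n$ and $y$ a probe of $n'$, both of residue $j$. We can express that $n'$ is equal to or below $n$: use $\fork$ to say that $x'$ is in a block and $y'$ is a main node with the same index $\beta$. If $n'$ is $k\ell$ levels below $n$, the route read by $\alpha_j$ is congruent to $\sigma e^kaz$. Thus $\alpha_j(x,y)$ holds exactly when $n'=n$. For these pairs we require that equal addresses carry equal symbols.

\smallskip
In both cases, induction along the computation shows that every model encodes the computation tree on $w$, which is finite. This encoding is a model exactly when $w$ is accepted.\qed
\end{proof}

\section{Conclusions}\label{sec:conc}

The $\expspace$ bound for $\fotwo$ does not depend on finiteness, or on the standard vocabulary. It follows from a bound on the number of interfaces along a branch. Once $\vfull$ and $\fork$ are present, the tame languages are exactly the regular route predicates that preserve this complexity, unless $\expspace=\twoexp$. We have not classified lateral predicates in the absence of $\fork$, or treated route languages that are part of the input.

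The table summarises the results for fixed $\cL$ containing $\vfull$ and $\fork$. Each entry is a completeness result, for both $\fotwo[\cL]$ and $\ctwo[\cL]$.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & All languages tame & Some language not tame\\
\hline
Finite trees & $\expspace$ & $\twoexp$\\
All trees & $\expspace$ & $\twoexp$\\
With a parity schema & $\expspace$ & $\twoexp$\\
\hline
\end{tabular}
\end{center}

\section*{Proof of Lemma~\ref{lem:form}}

The task is to replace $\varphi$ by exponentially many colours and polynomially many counters.

Working from the inside out, name the parameters of route atoms and the quantified subformulas by fresh unary predicates. This gives, in polynomial time, a sentence in Scott normal form
\[
\forall x\forall y\,\chi\ \wedge\ \bigwedge_{j\le m_0}\forall x\exists y\,\delta_j\ \wedge\ \bigwedge_i\forall x\,\bigl(P_i(x)\leftrightarrow\exists^{\ge k_i}y\,\gamma_i\bigr),
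\]
whose models have as reducts exactly the models of $\varphi$. Here $\chi,\delta_j,\gamma_i$ are quantifier-free. By the restriction on counting, no $\gamma_i$ contains an uninterpreted atom with two distinct variables.

A \emph{1-type} assigns truth values to the unary atoms and the uninterpreted atoms $R(x,x)$. A \emph{2-type} consists of two 1-types, a link with $x\ne y$, and truth values for the uninterpreted atoms $R(x,y)$ and $R(y,x)$.

\myparagraph{Construction}
A colour consists of a 1-type, a \emph{number} in $\{0,\dots,2m_0^2\}$, and a list of at most $m_0$ \emph{requests}. A request is a pair $(d,\beta)$ of a number and a 2-type. We keep only the colours in which:
\begin{compactitem}
\item the 1-type satisfies $\chi(x,x)$;
\item every requested 2-type extends the 1-type and satisfies $\chi(x,y)\wedge\chi(y,x)$;
\item every $\delta_j$ is satisfied either with $y=x$ or by a requested 2-type.
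\end{compactitem}

A node $y$ \emph{matches} a request $(d,\beta)$ of $x$ if it has number $d$, and $\beta$ agrees with the 1-type of $y$ and with $\theta(x,y)$. Requests that prescribe the same number, 1-type of $y$ and link are \emph{alike}. A matching node $y$ \emph{serves} the request if either
\begin{compactitem}
\item[(i)] $y$ has no request with the number of $x$; or
\item[(ii)] each of $x,y$ has exactly one request with the number of the other, and these two requests have mutually reverse 2-types.
\end{compactitem}
Serving depends only on the two colours and the link. The counters of $x$ enforce the following.
\begin{compactenum}
\item Each request has at least as many servers as there are requests of $x$ alike to it, itself included.
\item There is no $y\ne x$ for which the two 1-types and the link fail to extend to a 2-type satisfying $\chi(x,y)\wedge\chi(y,x)$.
\item The counting conjuncts hold at $x$.
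\end{compactenum}
This takes polynomially many counters. Let $K$ be the maximum of $1$, $m_0$ and the $k_i$.

\myparagraph{From a model to a colouring}
For each $x$, choose a set $W(x)$ of at most $m_0$ other nodes that witnesses all $\delta_j$ not witnessed by $x$ itself. Draw an edge from $x$ to $z$ whenever $z\ne x$ and $z\in W(y)$ for some $y\in W(x)$. Outdegrees are at most $m_0^2$, so every finite subgraph has a vertex of degree at most $2m_0^2$. Greedy colouring and compactness give a numbering by $\{0,\dots,2m_0^2\}$ in which adjacent nodes differ.

Give $x$ one request for each $y\in W(x)$, made of the number of $y$ and the 2-type of $(x,y)$. We check that $y$ serves it. If (i) fails, some $z\in W(y)$ has the number of $x$. Every such $z$ equals $x$, by the choice of numbering. In particular $x\in W(y)$, and the same argument shows that $y$ is the only member of $W(x)$ with the number of $y$. So (ii) holds.

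If several requests of $x$ are alike, (ii) is impossible for them, so they have the same servers. These include their distinct witnesses. Thus condition~1 holds, and conditions~2 and~3 are immediate.

\myparagraph{From a colouring to a model}
Alike requests have the same servers, and requests that are not alike have disjoint sets of servers. By condition~1, each node can choose distinct servers for its requests. Give each chosen pair the requested 2-type. If $x$ chooses $y$ and $y$ chooses $x$, then (i) fails, so (ii) holds and the two prescriptions agree. Complete all other pairs using condition~2.

The resulting structure satisfies $\chi$ everywhere and has all the required witnesses. The counting conjuncts depend only on 1-types and links, so they hold by condition~3.\qed

\section*{Proof of Lemma~\ref{lem:sum}}

We must show that $\nu(\xi)=\min(K,|D(\xi)|)$.

Infinite chains have empty intersection. So every element of $D(\xi)$ lies in $H(\xi')$ for some $\xi'$ reached in finitely many successor steps. Unfolding the equation for $\nu$ to increasing depths therefore gives $\nu(\xi)\ge\min(K,|D(\xi)|)$.

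Suppose that the inequality is strict. Then $D(\xi)$ is finite and $\nu(\xi)>|D(\xi)|$. Comparing the equation for $\nu(\xi)$ with the partition of $D(\xi)$, we find a successor $\xi'$ with $\nu(\xi')>|D(\xi')|$. Repeating this gives an infinite chain on which $\nu$ is positive. Its sets $D$ are finite, nested, and have empty intersection. So one of them is empty, contrary to the assumption.\qed

\section*{Proof of Lemma~\ref{lem:row}}

We must check (R1)--(R4) while reading the row from left to right.

Rule (R1) is checked at each child. For (R2), the automaton keeps a running truncated sum for each entry of the parent. The sums must equal the claimed values at the end of a finite row, or infinitely often in an infinite row. This suffices because they are non-decreasing.

For (R3) and (R4), let child $l$ emit one \emph{token} for itself and $\val_l(\xi)$ tokens named $\xi$ for each of its entries. All these tokens are tagged with $c_l$. For $h\in C^*$, let $\mu(h)$ record the syntactic classes of $h$ and of $h^{\mathrm{rev}}$ in all components. This is a morphism into a monoid of exponential size.

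Let $\kw{Left}_k$ be the bag of pairs consisting of the name and tag of a token of a child $l<k$, together with $\mu(c_{l+1}\cdots c_{k-1})$. Define $\kw{Right}_k$ likewise for $l>k$, with $\mu(c_{k+1}\cdots c_{l-1})$. These bags have exponentially many coordinates. All terms of (R3) and (R4) that involve $l\ne k$ are obtained by selecting and renaming their items. So these rules can be checked at child $k$ once the two bags are known.

The automaton maintains $\kw{Left}_k$ deterministically and guesses $\kw{Right}_k$. It checks that $\kw{Right}_k$ is the sum of the tokens of child $k+1$, paired with the identity, and the items of $\kw{Right}_{k+1}$, multiplied on the left by $\mu(c_{k+1})$. At a last child the bag must be empty. For finite rows this forces correct guesses.

For infinite rows, the recurrence has the form of Lemma~\ref{lem:sum}. The variables are the items at each index, and $D$ is the set of tokens that an item describes. The set $H$ consists of those emitted by the next child. So it suffices to check that every positive item describes some token.

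The automaton keeps a set of \emph{pending} items. On moving to the next child, it drops each pending item supplied by that child, and replaces every other pending item by a guessed positive successor. When the set becomes empty, it is refilled with all currently positive items. We require that it becomes empty infinitely often.

If the bags are correct, the automaton meets this requirement by following each pending item towards a nearest token. Conversely, suppose that a positive item describes no token. Then it has a positive iterated successor at every later index, and these describe no tokens either. One of them enters the pending set at the next refill, after which the set never becomes empty.

The two B\"uchi conditions are combined with one extra bit. All data stored have exponential length, and all checks take exponential space.\qed

\end{document}
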